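\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}

\newcommand{\bbr}{{\mathbb R}}
\newcommand{\vep}{\varepsilon}
\newcommand{\Ai}{\operatorname{Ai}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\cR}{{\mathcal R}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem*{example}{Example}
\numberwithin{equation}{section}

\begin{document}

\title[The third term for high Gaussian minima]
{The third term and exact asymptotics for high minima of Gaussian Markov processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass{Primary 60G15, 60F10. Secondary 60G70, 60J65.}
\keywords{Gaussian process, high minima, exact asymptotics, Airy function}

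\begin{abstract}
For a class of Gaussian Markov processes, the logarithm of the probability that the minimum over an interval exceeds $u$ is known to consist of a quadratic term and a correction of order $u^{2/3}$. We study the next term. If the process is nonconstant and its optimal measure has full support, a deterministic variational problem gives this term within a factor $6/5$ and an additive constant. For processes $B(t)/g(t)$, with $B$ a Brownian motion and $g\in C^2$, whose contact set consists of finitely many nondegenerate intervals on which $g''<0$, we find the term with its sharp constant. This gives an explicit asymptotic equivalent of the probability, valid if and only if $g''$ has zero averaged quadratic variation on those intervals. We also obtain an equivalent for stationary processes, Markov or not, whose covariance is convex on $[0,\infty)$ and is $C^4$ with positive second derivative on the interval.
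\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Given a centered continuous Gaussian process $X$ on $[a,b]$ with covariance $R$, put
\[
p(u)=P\bigl(\min_{a\le t\le b}X(t)>u\bigr).
\]
\citet{AMS} proved that $\log p(u)\sim-u^2/(2\sigma_*^2)$ as $u\to\infty$, where
\begin{equation}\label{e:opt}
\sigma_*^2=\min_{\nu}\iint R(s,t)\,\nu(ds)\,\nu(dt)
\end{equation}
and $\nu$ ranges over the probability measures on $[a,b]$. We assume that $\sigma_*>0$, and call a minimizer $\nu_*$ an optimal measure. For very smooth processes, \citet{CS} found the exact asymptotics of $p(u)$. The main theorem of \citet[Theorem 3.1]{WCS} concerns Markov processes for which $\nu_*$ dominates a positive multiple of Lebesgue measure. It states that, for some $c_1,c_2>0$ and all large $u$,
\begin{equation}\label{e:WCS}
c_1u^{2/3}\le-\log p(u)-\frac{u^2}{2\sigma_*^2}\le c_2u^{2/3}.
\end{equation}

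\citet{DHN} have since proved the analogue of \eqref{e:WCS} for fractional Brownian motion of index below $1/2$. They also give exact asymptotics in a number of cases where $\nu_*$ has finite support. The overshoot and the location of the minimum are treated by \citet{HN}.

In the Markov case, $p(u)$ is the probability that a Brownian motion stays above a large barrier. Exact asymptotics for piecewise linear barriers are due to \citet{Has}. Curved barriers bring in the Airy function; see \citet{Gro} for the parabola and \citet{FS} for the parabola and the semicircle. \citet{OV} prove a version of \eqref{e:WCS} for random walks above a $C^2$ barrier of negative curvature. The associated heat equation, with a slowly varying linear potential, also occurs in the theory of branching processes. Its exponential rate appears in \citet{Mal}, and its fundamental solution is estimated for a $C^1$ coefficient by \citet[Appendix A]{MZ}; see also \citet{BGP}. For regular barriers these works point to the coefficient $\kappa$ of $u^{2/3}$ defined in \eqref{e:kappa} below, and the form of that coefficient is not new.

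The subject of this paper is the remainder
\begin{equation}\label{e:rem}
\varrho(u)=-\log p(u)-\frac{u^2}{2\sigma_*^2}-\kappa u^{2/3},
\end{equation}
which turns out to measure the irregularity of $\nu_*$. Section \ref{sec:measure} reduces the problem to processes $B(t)/g(t)$ and collects facts about the Airy operator. In Section \ref{sec:third} we show that, whenever $\nu_*$ has full support,
\[
\Delta(u)-C\le\varrho(u)\le\tfrac65\Delta(u)+C\qquad\text{for all }u>0,
\]
where $\Delta(u)=o(u^{2/3})$ is the value of an explicit convex minimization problem. No regularity of $\nu_*$ is needed.

In Section \ref{sec:exact} we assume that $g\in C^2$, that the contact set is a finite union of nondegenerate intervals, and that $g''<0$ on it. Full support is no longer required. We express $\varrho(u)$ through a multiple of $\log u$, an explicit constant, and a quadratic functional of the increments of $g''$. This gives a formula for $p(u)$ up to a factor $1+o(1)$, together with a necessary and sufficient condition for its validity. Section \ref{sec:stat} gives such a formula without the Markov property, for stationary processes whose covariance is convex on $[0,\infty)$ and is $C^4$ with $R''>0$ on the interval. The examples in Section \ref{sec:ex} show that, under the hypothesis of \citet{WCS}, $\varrho(u)$ can be logarithmic and can also have any power order strictly between $0$ and $2/3$.

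\section{The optimal measure and the Airy operator}\label{sec:measure}

By Theorem 4.3 of \citet{AMS}, a probability measure $\nu$ is optimal if and only if its potential $t\mapsto\int R(s,t)\,\nu(ds)$ attains its minimum over $[a,b]$ at every point of the support of $\nu$. That minimum is then $\sigma_*^2$.

Let $X$ be Markov. Its correlation function is continuous and multiplicative, so for $s\le t$ it equals $(\tau(s)/\tau(t))^{1/2}$ with $\tau$ positive, continuous and nondecreasing. If $\tau$ is strictly increasing, we take it as the new clock. This leaves $p(u)$ and $\sigma_*$ unchanged and gives
\begin{equation}\label{e:model}
X(t)=B(t)/g(t),\qquad 0<a\le t\le b,
\end{equation}
with $B$ a standard Brownian motion, $a<b$, and $g$ positive and continuous. The same reduction applies to every nonconstant Markov process for which $\nu_*$ has full support. Indeed, all $X(t)$ then have the same covariance with $\int X\,d\nu_*$, so $X$ is constant on each interval on which $\tau$ is constant. Until Section \ref{sec:stat} we work with \eqref{e:model}.

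The kernel $s\wedge t$ is strictly positive definite, so $\nu_*$ is unique. Define
\[
m(dt)=\frac{\nu_*(dt)}{\sigma_*^2\,g(t)},\qquad
\hat g(t)=\int(s\wedge t)\,m(ds),\qquad
S=\{t\in[a,b]:\hat g(t)=g(t)\}.
\]
The optimality criterion says that the concave function $\hat g$ dominates $g$ and that $m$ is carried by the \emph{contact set} $S$. Thus $S=[a,b]$ if $\nu_*$ has full support. Every nonzero finite measure $m$ on $[a,b]$ arises in this way with $S=[a,b]$: take $g=\hat g$. Since $\int B\,dm$ has variance $\int g\,dm=\sigma_*^{-2}$, the Cameron--Martin formula, used as in \citet{WCS}, gives
\begin{equation}\label{e:CM}
\begin{gathered}
p(u)=e^{-u^2/(2\sigma_*^2)}Z(u),\\
Z(u)=E\Bigl[e^{-u\int B\,dm};\ B>-u(\hat g-g)\text{ on }[a,b]\Bigr].
\end{gathered}
\end{equation}

Let $-\omega_1>-\omega_2>\cdots$ be the zeros of the Airy function $\Ai$, and put
\[
\lambda=2^{-1/3}\omega_1,\qquad\gamma_n=2^{-1/3}(\omega_n-\omega_1),\qquad c_0=4\lambda^3/27.
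\]
We write $q$ for the density of the absolutely continuous part of $m$, and set
\begin{equation}\label{e:kappa}
\kappa=\lambda\int_a^bq(t)^{2/3}\,dt.
\end{equation}

Unless indicated otherwise, norms and inner products are those of $L^2(0,\infty)$. For $v>0$, the Dirichlet operator
\[
A_v=-\tfrac12\,\frac{d^2}{dx^2}+vx-\lambda v^{2/3}
\]
on this space has simple eigenvalues $\gamma_nv^{2/3}$, $n\ge1$, and normalized ground state
\[
\phi_v(x)=(2v)^{1/6}\,\frac{\Ai\bigl((2v)^{1/3}x-\omega_1\bigr)}{\Ai'(-\omega_1)},
\qquad\phi_v'(0)=\sqrt{2v}.
\]
The function $w=\Ai(\cdot-\omega_1)^2$ solves $w'''=4(x-\omega_1)w'+2w$. Integrating this equation against $x$ and $x^2$, and using $\la\phi_v,A_v\phi_v\ra=0$, we get
\begin{equation}\label{e:moments}
\bar x_v:=\int x\phi_v^2=\tfrac23\lambda v^{-1/3},\qquad
\int x^2\phi_v^2=\tfrac65\bar x_v^2,\qquad
\tfrac12\int\phi_v'^2=\tfrac13\lambda v^{2/3}.
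\end{equation}
We will also use the elementary inequality
\begin{equation}\label{e:young}
c_0h^{-2}+vh\ge\lambda v^{2/3},\qquad h>0,\ v\ge0.
\end{equation}
Equality holds when $v=2c_0h^{-3}$, that is, when $h=\bar x_v$.

The Ferrari--Spohn diffusion is the stationary solution of $d\xi=(\phi_v'/\phi_v)(\xi)\,dt+dW$, with $W$ a Brownian motion. It stays positive and has marginal density $\phi_v^2$; see \citet{FS}. With $\chi_v=(x-\bar x_v)\phi_v$, its covariance function is
\begin{equation}\label{e:cov}
\cC_v(r)=\la\chi_v,e^{-rA_v}\chi_v\ra
=v^{-2/3}\sum_{n\ge2}\gamma_n^{-4}e^{-\gamma_nv^{2/3}r},\qquad r\ge0.
\end{equation}
To obtain the series, scale to $v=1$ and let $f_n$ be the $n$th normalized eigenfunction. We have $A_1\chi_1=-\phi_1'$, and Green's formula gives $\gamma_n\la f_n,\phi_1'\ra=\frac12f_n'(0)\phi_1'(0)=\pm1$ for $n\ge2$. Recall that $\gamma_n$ is of order $n^{2/3}$.

The next estimate is an instance of the exponential weight method of \citet{Dav}. Under $E_x$ the Brownian motion starts from $x$ at time $a$.

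\begin{lemma}\label{l:davies}
Let $\theta\in L^2[a,b]$, $0\le V\in L^1[a,b]$ and $0\le f_1,f_2\in L^2(0,\infty)$. Then
\begin{multline*}
\int_0^\infty f_1(x)\,E_x\Bigl[e^{\int_a^b\theta\,dB-\int_a^bVB\,dt}f_2(B(b));\ B>0\text{ on }[a,b]\Bigr]dx\\
\le\|f_1\|\,\|f_2\|\exp\int_a^b\bigl(\tfrac12\theta^2-\lambda V^{2/3}\bigr)dt.
\end{multline*}
\end{lemma}

\begin{proof}
Suppose first that $\theta$ and $V$ are constant. After division by $e^{\theta^2(b-a)/2}$, the expectation is the Feynman--Kac semigroup of a Brownian motion with drift $\theta$, killed at zero, applied to $f_2$. The quadratic form of this semigroup is
\[
\tfrac12\int f'^2-\theta\int ff'+V\int xf^2,\qquad f(0)=0.
\]
The middle term vanishes, so the form is at least $\lambda V^{2/3}\|f\|^2$, and the semigroup has norm at most $e^{-\lambda V^{2/3}(b-a)}$. The Markov property extends the bound to step functions. In general, approximate $\theta$ in $L^2$ and $V$ in $L^1$ by step functions, pass to a subsequence along which the Wiener integrals converge almost surely, and apply Fatou's lemma.
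\end{proof}

\section{Tails of the minima: the third term}\label{sec:third}

For a positive function $h$ in the Sobolev space $H^1[a,b]$, let
\[
I_u(h)=\frac12\int_a^bh'^2\,dt+c_0\int_a^b\frac{dt}{h^2}+u\int h\,dm+\frac12\log\frac1{h(a)h(b)},
\]
and define
\[
\Delta(u)=\inf_{0<h\le1}I_u(h)-\kappa u^{2/3}.
\]
One may think of $h$ as the mean height of the path above the barrier. The first two terms of $I_u$ are suggested by the splitting of a drift into current and osmotic velocities in \citet{Nel}.

\begin{theorem}\label{t:third}
Let $X$ be given by \eqref{e:model}, and assume that $S=[a,b]$, as is the case when $\nu_*$ has full support. There is a constant $C$, depending only on $a$ and $b$, such that for every $u>0$,
\[
\Delta(u)-C\ \le\ -\log p(u)-\frac{u^2}{2\sigma_*^2}-\kappa u^{2/3}\ \le\ \frac65\,\Delta(u)+C.
\]
Moreover, $\Delta(u)\ge0$, and $\Delta(u)=o(u^{2/3})$ as $u\to\infty$.
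\end{theorem}

\begin{proof}
By \eqref{e:CM}, the middle expression equals $-\log Z(u)-\kappa u^{2/3}$, and the constraint in $Z(u)$ is $B>0$ on $[a,b]$. By \eqref{e:young},
\begin{equation}\label{e:kinetic}
I_u(h)-\kappa u^{2/3}\ge\frac12\int h'^2\qquad\text{if }0<h\le1.
\end{equation}
In particular $\Delta(u)\ge0$.

\smallskip\noindent\emph{The upper bound.}
Fix $h\in H^1$ with $0<h\le1$. Let $\varphi=\phi_{2c_0}$, and let $\xi$ be the corresponding Ferrari--Spohn diffusion. By \eqref{e:moments}, its marginal law has mean $1$ and second moment $6/5$, and $\int\varphi'^2=2c_0$. Also $\int x\varphi\varphi'=-1/2$. The process
\[
Y(t)=h(t)\,\xi\Bigl(\int_a^th^{-2}\Bigr)
\]
is positive and has mean $h$. It is a Brownian motion with drift
\[
\beta=\frac{h'}h\,Y+\frac1h\,\frac{\varphi'}{\varphi}\Bigl(\frac Yh\Bigr),
\qquad
E\beta^2=\frac65h'^2-\frac{h'}h+\frac{2c_0}{h^2}.
\]
The relative entropy $\mathrm{Ent}$ of the law of $Y$ with respect to that of $B|_{[a,b]}$ is at most the relative entropy of the initial values plus $\frac12\int E\beta^2\,dt$. This is F\"ollmer's bound; see \citet{Leh}. The initial values contribute
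\[
\int\varphi^2\log\varphi^2-\log h(a)+\tfrac12\log(2\pi a)+\frac{3h(a)^2}{5a}.
\]
Jensen's inequality now gives
\[
-\log Z(u)\le\mathrm{Ent}+u\int h\,dm\le I_u(h)+\frac1{10}\int h'^2+C.
\]
We bound the last integral by \eqref{e:kinetic} and take the infimum over $h$.

\smallskip\noindent\emph{The lower bound.}
Consider $J(h)=I_u(h)+h(a)^2/(2a)$ on all positive $h\in H^1$. Every $f\in H^1$ satisfies
\begin{equation}\label{e:sob}
\|f\|_\infty^2\le b\Bigl(f(a)^2/a+\int f'^2\Bigr).
\end{equation}
Hence, on a sublevel set of $J$, the $H^1$ norm of $h$ and $\int h^{-2}$ are bounded. By the Cauchy--Schwarz inequality so is $\int|(\log h)'|$, and therefore $h$ is uniformly bounded away from zero. It follows that $J$ has a positive minimizer, which we again call $h$. Put $V=2c_0h^{-3}$. For all $f\in H^1$,
\begin{equation}\label{e:EL}
\frac{h(a)f(a)}a+\int h'f'-\int Vf+u\int f\,dm=\frac{f(a)}{2h(a)}+\frac{f(b)}{2h(b)}.
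\end{equation}
Define
\[
\theta_0=\frac{h(a)}a-\frac1{2h(a)},\qquad
\theta(t)=\theta_0+u\,m([a,t])-\int_a^tV.
\]
After an integration by parts, \eqref{e:EL} says that $\theta=h'$ almost everywhere and that $\theta(b)=1/(2h(b))$. Another integration by parts gives
\[
-u\int B\,dm=\theta_0B(a)-\theta(b)B(b)+\int_a^b\theta\,dB-\int_a^bVB\,dt.
\]
We may therefore bound $Z(u)$ by Lemma \ref{l:davies}, with $f_2(x)=e^{-x/(2h(b))}$ and
\[
f_1(x)=\frac{e^{\theta_0x-x^2/(2a)}}{\sqrt{2\pi a}}
\le\frac{e^{h(a)^2/(2a)}}{\sqrt{2\pi a}}\,e^{-x/(2h(a))}.
\]
Since $\lambda V^{2/3}=3c_0h^{-2}$, the result is
\begin{align*}
\log\bigl(\sqrt{2\pi a}\,Z(u)\bigr)
&\le\frac{h(a)^2}{2a}+\frac12\log\bigl(h(a)h(b)\bigr)+\frac12\int h'^2-3c_0\int h^{-2}\\
&=1-J(h),
\end{align*}
where the equality is \eqref{e:EL} with $f=h$. To restore the constraint $h\le1$, write $h=h_1+h_2$ with $h_1=h\wedge1$. Then $h'^2=h_1'^2+h_2'^2$, $h^{-2}\ge h_1^{-2}-1$ and $\log h\le\log h_1+h_2$. By \eqref{e:sob},
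\begin{align*}
J(h)&\ge I_u(h_1)-c_0(b-a)+\frac{\|h_2\|_\infty^2}{2b}-\|h_2\|_\infty\\
&\ge\kappa u^{2/3}+\Delta(u)-c_0(b-a)-\frac b2.
\end{align*}

\smallskip\noindent\emph{The size of $\Delta$.}
Taking $h=u^{-1/3}f$, with $f$ smooth and positive, we get
\[
\limsup_{u\to\infty}u^{-2/3}\Delta(u)\le c_0\int f^{-2}dt+\int f\,dm-\kappa.
\]
By approximation in $L^1(dt+dm)$, this holds for every Borel $f$ with values in $[1/n,n]$. Let $f=1/n$ on a Lebesgue null set carrying the singular part of $m$. Elsewhere let $f(t)$ minimize $c_0y^{-2}+q(t)y$ over $y\in[1/n,n]$. The minimal value is at most $c_0+q(t)$ and decreases to $\lambda q(t)^{2/3}$ as $n\to\infty$. So the right hand side tends to zero.
\end{proof}

\begin{remark}
In particular, when $S=[a,b]$, the bounds \eqref{e:WCS} hold if and only if $\nu_*$ is not singular, and both constants can then be taken arbitrarily close to $\kappa$. Singularity refers to Lebesgue measure in the clock of \eqref{e:model}. Some condition on the clock is implicit in \eqref{e:WCS}, as a process that is constant in time shows.
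\end{remark}

\section{Tails of the minima: exact asymptotics}\label{sec:exact}

In this section the contact set may be smaller than $[a,b]$. We assume that
\begin{equation}\label{e:ass}
g\in C^2[a,b],\qquad S=\bigcup_{j=1}^k[a_j,b_j],\qquad g''<0\text{ on }S,
\end{equation}
where $a\le a_1<b_1<\dots<a_k<b_k\le b$. We put $b_0=0$. At a point of $S\cap(a,b)$ the concave function $\hat g$ touches $g$ from above, so it is differentiable there. Hence $m$ consists of the density $q=-g''$ on $S$ and of possible atoms at $a$ and $b$. For $t\in\{a_1,b_1,\dots,a_k,b_k\}$, set
\[
\Lambda_u(t)=
\begin{cases}
\sqrt{2q(t)}\;m(\{t\})^{-2}\,u^{-3/2},&t\in\{a,b\},\ m(\{t\})>0,\\[3pt]
(2uq(t))^{-1/6}\,\Ai'(-\omega_1)^{-1}\int_{-\omega_1}^\infty\Ai,&t\in\{a,b\},\ m(\{t\})=0,\\[3pt]
(2uq(t))^{-1/6}\,\Ai'(-\omega_1)^{-1},&a<t<b.
\end{cases}
\]
With $\cC_v$ as in \eqref{e:cov}, let
\[
\cE(u)=\frac{u^{4/3}}2\sum_{j=1}^k\ \iint\limits_{a_j<s<t<b_j}
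\bigl(q(t)-q(s)\bigr)^2\,\cC_{q(t)}\bigl(u^{2/3}(t-s)\bigr)\,ds\,dt.
\]

\begin{theorem}\label{t:exact}
Let $X$ be given by \eqref{e:model}, assume \eqref{e:ass}, and put
\[
p_0(u)=\exp\Bigl\{-\frac{u^2}{2\sigma_*^2}-\kappa u^{2/3}\Bigr\}
\prod_{j=1}^k\frac{\Lambda_u(a_j)\Lambda_u(b_j)}{\sqrt{2\pi(a_j-b_{j-1})}}.
\]
Then, as $u\to\infty$,
\[
\log\frac{p_0(u)}{p(u)}=(1+o(1))\,\cE(u)+o(1).
\]
Furthermore, $p(u)\sim p_0(u)$ if and only if
\begin{equation}\label{e:QV}
\lim_{h\downarrow0}\frac1h\int_{a_j}^{b_j-h}\bigl(q(t+h)-q(t)\bigr)^2dt=0,\qquad j=1,\dots,k.
\end{equation}
\end{theorem}

Condition \eqref{e:QV} says that $q$ has zero quadratic variation in the averaged sense of \citet{RV}. It holds if the continuous function $q$ has bounded variation, or if it is H\"older of some order greater than $1/2$.

The main step is to analyze one contact interval $[a_j,b_j]$. Extend $q$ from this interval to a continuous function on $\bbr$ that is constant on each of the two remaining half-lines. Put
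\[
\vep=u^{-2/3},\qquad L=(b_j-a_j)/\vep,\qquad Q(t)=q(a_j+\vep t).
\]
For $s<t$ and $x,y>0$, with $W$ a Brownian motion started from $x$ at time $s$, define
\[
U(t,s;x,y)\,dy=E\Bigl[e^{-\int_s^t(QW-\lambda Q^{2/3})};\ W>0\text{ on }[s,t],\ W(t)\in dy\Bigr].
\]
Let $U(t,s)f=\int f(x)U(t,s;x,\cdot)\,dx$. By Lemma \ref{l:davies} with $\theta=0$, these operators are contractions. We abbreviate $A_{Q(t)}$, $\phi_{Q(t)}$, $\chi_{Q(t)}$ to $A_{[t]}$, $\phi_{[t]}$, $\chi_{[t]}$, and write $\cE_j$ for the $j$th summand of $\cE$. Finally, let
\[
q_-=\min q,\qquad\gamma=\gamma_2q_-^{2/3},\qquad\pi_0(x)=xe^{-q_-x/4}.
\]

As in \citet{MZ}, the solution follows the instantaneous ground state. Here $Q$ cannot be differentiated, and we have to compute the loss caused by its oscillations.

\begin{proposition}\label{p:adiabatic}
Define $D=D(u)$ by $e^{-D}=\la\phi_{[L]},U(L,0)\phi_{[0]}\ra$. As $u\to\infty$:
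\begin{enumerate}
\item[(i)] $e^DU(L,0;x,y)=\phi_{q(a_j)}(x)\phi_{q(b_j)}(y)+o(1)\pi_0(x)\pi_0(y)$, uniformly in $x,y>0$;
\item[(ii)] $D=(1+o(1))\cE_j(u)+o(1)$;
\item[(iii)] $D\to0$ if and only if \eqref{e:QV} holds for this $j$.
\end{enumerate}
\end{proposition}

\begin{proof}
We use an auxiliary length $K\ge1$. Terms $o(1)$ tend to zero as $u\to\infty$ with $K$ fixed, uniformly in all time and space variables. Constants $C$ depend on neither $u$ nor $K$.

\smallskip\noindent\emph{Step 1: bounded time intervals.}
Let $W$ be a Brownian bridge of length $r$ from $x$ to $y$, and let $v>0$. Weighting by $e^{-v\int W}$ shifts the bridge by the nonpositive function $-vs(r-s)/2$. Therefore
\begin{align*}
E\bigl[e^{-v\int W};W>0\bigr]&\le E\bigl[e^{-v\int W}\bigr]P(W>0)\\
&\le e^{-vr(x+y)/2+v^2r^3/24}\;\frac{2xy}r.
\end{align*}
On an interval of bounded length, $Q$ oscillates by $o(1)$. Freezing $Q$ there changes the Feynman--Kac weight of a positive path by at most
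\[
o(1)\Bigl(1+\int W\Bigr)e^{-q_-\int W}\le o(1)\,e^{-(q_-/2)\int W}.
\]
Taking $v=q_-/2$, we obtain, for $1\le t-s\le2K$ and $s\le t'\le t$,
\begin{equation}\label{e:freeze}
\begin{gathered}
U(t,s;x,y)\le C_K\pi_0(x)\pi_0(y),\\
U(t,s;x,y)=e^{-(t-s)A_{[t']}}(x,y)+o(1)\pi_0(x)\pi_0(y).
\end{gathered}
\end{equation}

\smallskip\noindent\emph{Step 2: proof of} (i).
If $K\le t-s\le2K$, then \eqref{e:freeze} and the spectral gap show that $U(t,s)$ is within $e^{-\gamma K}+o(1)$ of $\la\cdot,\phi_{[s]}\ra\phi_{[t]}$ in operator norm. Fix $\eta\in(0,1/2]$. If $\la F,\phi_{[s]}\ra\ge\eta\|F\|>0$, it follows that
\begin{equation}\label{e:track}
\Bigl\|\frac{U(t,s)F}{\|U(t,s)F\|}-\phi_{[t]}\Bigr\|\le\frac2\eta\bigl(e^{-\gamma K}+o(1)\bigr).
\end{equation}
When $K$ and then $u$ are large, the right hand side is below $1/2$, so $U(t,s)F$ satisfies the same hypothesis at time $t$. By iteration, \eqref{e:track} holds for all $t\ge s+K$. The same argument applies to the adjoint operators, with time reversed.

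Let $T=U(L-1,1)$ and $\ell=\|T^*\phi_{[L]}\|$. Let $F$ and $G$ depend on $u$, stay bounded in $L^2$, and satisfy $\la F,\phi_{[0]}\ra=\la G,\phi_{[L]}\ra=1$. Since $K$ is arbitrary, \eqref{e:track} and its adjoint version give
\[
\la G,TF\ra\sim\|TF\|\sim\la\phi_{[L]},TF\ra=\la T^*\phi_{[L]},F\ra\sim\ell.
\]
By linearity, $T/\ell\to\la\cdot,\phi_{[0]}\ra\phi_{[L]}$ in operator norm. Composing with $U(1,0)$ and $U(L,L-1)$ and using \eqref{e:freeze}, we get (i) with $1/\ell$ in place of $e^D$. Integration against $\phi_{[0]}(x)\phi_{[L]}(y)$ shows that $\ell\sim e^{-D}$, which proves (i).

\smallskip\noindent\emph{Step 3: an identity for $D$.}
Let $\psi_t=U(t,0)\phi_{[0]}$ for $t>0$ and $\psi_t=\phi_{[0]}$ for $t\le0$. Then $\psi_t=U(t,s)\psi_s$ whenever $s<t$. Put $\hat\psi_t=\psi_t/\|\psi_t\|$. Applying \eqref{e:track} with negative $s$, we see that $\sup_t\|\hat\psi_t-\phi_{[t]}\|\to0$. Then \eqref{e:freeze}, started at time $t-K-1$, yields
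\begin{equation}\label{e:weighted}
\Bigl\|(1+x)\Bigl(\frac{\psi_{t-r}}{\|\psi_t\|}-\phi_{[t]}\Bigr)\Bigr\|=o(1),\qquad0\le r\le K.
\end{equation}
For any $v>0$ and $s<t$, the Markov property gives Duhamel's formula
\begin{equation}\label{e:duhamel}
\psi_t=e^{-(t-s)A_v}\psi_s-\int_s^te^{-(t-r)A_v}(A_{[r]}-A_v)\psi_r\,dr.
\end{equation}
Here $A_{[r]}-A_v$ is multiplication by an affine function of $x$, so $(A_{[r]}-A_v)\psi_r$ is bounded in $L^2$. By $L^2$ maximal regularity for the self-adjoint operator $A_v$, the map $t\mapsto\psi_t$ is absolutely continuous and $\psi_t'=-A_{[t]}\psi_t$ almost everywhere. Since $\|\psi_t\|\to e^{-D}$ as $t\to\infty$, differentiating $\log\|\psi_t\|$ gives
\begin{equation}\label{e:D}
D=\int_\bbr z(t)^2\,dt,\qquad z(t)=\bigl\|A_{[t]}^{1/2}\hat\psi_t\bigr\|.
\end{equation}

\smallskip\noindent\emph{Step 4: linearization.}
Put
\[
\delta_t(r)=Q(t-r)-Q(t),\qquad w(r)^2=\int_\bbr\delta_t(r)^2dt,\qquad N^2=\int_0^1w(r)^2dr.
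\]
We have $w(r)\le w(s)+w(|r-s|)$. Averaging over $s\in[0,1]$ gives $w\le3N$ on $[0,1]$, and so
\begin{equation}\label{e:subadd}
w(r)\le3(1+r)N,\qquad r\ge0.
\end{equation}
We compare $z$ with
\[
z_0(t)=\Bigl\|\int_0^\infty\delta_t(r)\,A_{[t]}^{1/2}e^{-rA_{[t]}}\chi_{[t]}\,dr\Bigr\|
\le C\int_0^\infty|\delta_t(r)|e^{-\gamma r}dr.
\]
Take $v=Q(t)$ and $s=t-K$ in \eqref{e:duhamel}, divide by $\|\psi_t\|$, and apply $A_{[t]}^{1/2}$.

Consider the integral term first. The derivative of $\lambda v^{2/3}$ is $\bar x_v$, so \eqref{e:weighted} gives, in $L^2$,
\[
(A_{[t-r]}-A_{[t]})\frac{\psi_{t-r}}{\|\psi_t\|}=\delta_t(r)\bigl(\chi_{[t]}+o(1)\bigr),\qquad0\le r\le K.
\]
The error is handled by the bound $\|A_v^{1/2}e^{-rA_v}\|\le r^{-1/2}$. The other term involves only the component of $\hat\psi_{t-K}$ orthogonal to $\phi_{[t]}$. By the spectral gap at time $t-K$ and the Lipschitz continuity of $v\mapsto\phi_v$, this component has norm at most $C(z(t-K)+|\delta_t(K)|)$. Thus, for large $u$,
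\begin{align*}
|z(t)-z_0(t)|\le{}&Ce^{-\gamma K}\bigl(z(t-K)+|\delta_t(K)|\bigr)\\
&+C\int_K^\infty|\delta_t(r)|e^{-\gamma r}dr+o(1)\int_0^K|\delta_t(r)|r^{-1/2}dr.
\end{align*}
Let $D_0=\int_\bbr z_0^2$, and take norms in $L^2(dt)$. By Minkowski's inequality, \eqref{e:D} and \eqref{e:subadd}, we have $D_0\le CN^2$ and
\[
\bigl|\sqrt D-\sqrt{D_0}\bigr|\le Ce^{-\gamma K}\bigl(\sqrt D+KN\bigr)+o(1)N.
\]
Since $D$ is finite, one large value of $K$ gives $D\le CN^2$. Letting $u\to\infty$ and then $K\to\infty$, we conclude that $D=D_0+o(1)N^2$.

\smallskip\noindent\emph{Step 5: proof of} (ii) \emph{and} (iii).
Let $G_v=-\cC_v'$. Then
\[
D_0=\int_\bbr\int_0^\infty\!\!\int_0^\infty\delta_t(r)\delta_t(r')\,G_{Q(t)}(r+r')\,dr\,dr'\,dt.
\]
Insert $2\delta_t(r)\delta_t(r')=\delta_t(r)^2+\delta_t(r')^2-(\delta_t(r)-\delta_t(r'))^2$. In the last term use $\delta_t(s+r)-\delta_t(s)=\delta_{t-s}(r)$, and shift $t$ by $s$. This gives
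\[
D_0=\int_\bbr\int_0^\infty\delta_t(r)^2\Bigl(\cC_{Q(t)}(r)-\int_0^\infty G_{Q(t+s)}(2s+r)\,ds\Bigr)dr\,dt.
\]
By \eqref{e:cov}, on the range of $Q$ we have $G_v(r)\le Ce^{-\gamma r}$ and $|G_v(r)-G_{v'}(r)|\le C|v-v'|e^{-\gamma r/2}$. The integral over $s$ is therefore $\frac12\cC_{Q(t)}(r)+o(1)e^{-\gamma r/2}$. By \eqref{e:subadd},
\[
D=D_1+o(1)N^2,\qquad D_1=\frac12\int_\bbr\int_0^\infty\delta_t(r)^2\,\cC_{Q(t)}(r)\,dr\,dt.
\]
The kernel $\cC_{Q(t)}(r)$ is at most $Ce^{-\gamma r}$, and it is bounded away from zero for $r\le1$. Hence $C^{-1}N^2\le D_1\le CN^2$, and $D=(1+o(1))D_1$.

Restricting $D_1$ to $t,t-r\in[0,L]$ gives exactly $\cE_j(u)$. For each $r$, the omitted values of $t$ with $\delta_t(r)\ne0$ have measure at most $2r$. The omitted part is thus at most $C\int_0^\infty r\sup_t\delta_t(r)^2e^{-\gamma r}dr$, which tends to zero. This proves (ii).

Finally, $D\to0$ if and only if $N\to0$, and
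\[
w(r)^2=\frac1\vep\int_\bbr\bigl(q(t+\vep r)-q(t)\bigr)^2dt.
\]
Since $q$ is continuous, the integral in \eqref{e:QV} may be extended over $\bbr$ without changing the condition. So \eqref{e:QV} implies $N\to0$. The converse follows from $w(1)\le3N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:exact}]
Write $U_j(x,y)$ and $D^{(j)}$ for the kernel $U(L,0;x,y)$ and the number $D$ of the $j$th interval. In \eqref{e:CM}, condition on $B(a_j)=u^{-1/3}x_j$ and $B(b_j)=u^{-1/3}y_j$. Brownian scaling gives
\begin{multline}\label{e:product}
e^{\kappa u^{2/3}}Z(u)=\int_{(0,\infty)^{2k}}e^{-(m(\{a\})x_1+m(\{b\})y_k)/\vep}\,\Pi_u(\mathbf x,\mathbf y)\\
\times\prod_{j=1}^k\frac{u^{-1/3}U_j(x_j,y_j)}{\sqrt{2\pi(a_j-b_{j-1})}}\,d\mathbf x\,d\mathbf y.
\end{multline}
Here $\Pi_u\in[0,1]$ is the conditional probability that $B>-u(\hat g-g)$ on $[a,b]\setminus S$, multiplied by the factors $\exp\{-\vep(x_j-y_{j-1})^2/(2(a_j-b_{j-1}))\}$, with $y_0=0$. These factors tend to $1$. The conditional probability does not depend on variables attached to the points $a$ and $b$.

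Define
\[
\Psi_v(x)=P\bigl(x+B(s)+vs^2/2>0\text{ for all }s\ge0\bigr).
\]
We claim that $\Pi_u$ converges to a product with one factor $\Psi_{q(t)}$ for each endpoint $t$ of a contact interval that lies in $(a,b)$, evaluated at the variable attached to $t$. On the gap adjacent to such a point, $\hat g$ is the tangent line of $g$ at $t$. Hence $\hat g-g\sim q(t)s^2/2$ at distance $s\downarrow0$ from $t$, and $\hat g-g\ge c\operatorname{dist}(\cdot,S)^2$ on $[a,b]$ for some $c>0$.

Consider the windows of length $K\vep$ in the gaps, next to these endpoints. There the rescaled paths converge to independent Brownian motions, and the rescaled barriers converge uniformly to $-q(t)s^2/2$. The minimum of a Brownian motion with a parabolic drift over $[0,K]$ has no atoms, so the probability of staying above the barriers in all windows converges.

To treat the rest of the gaps, note that on each gap the conditioned path is a nonnegative linear function plus a centered bridge, or plus a Brownian motion on $(b_k,b]$. The law of the bridge on half of an inner gap, or on $[a,a_1]$, has a bounded density with respect to that of a Brownian motion run from the adjacent endpoint of $S$. So the probability of meeting the barrier outside the windows is at most $CP(B(s)\le-cs^2\text{ for some }s\ge K)$. This tends to zero as $K\to\infty$, which proves the claim.

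Now insert Proposition \ref{p:adiabatic}(i) into \eqref{e:product}. At an endpoint carrying an atom, replace the variable $x$ by $\vep x$. By dominated convergence, $e^{\sum_jD^{(j)}}$ times the integral is asymptotic to $\prod_j(2\pi(a_j-b_{j-1}))^{-1/2}$ times a product over the endpoints. In the three cases of the definition of $\Lambda_u$, and with $v=q(t)$, the endpoint $t$ contributes $u^{-1/6}$ times
\[
\frac{\vep^2\phi_v'(0)}{m(\{t\})^2},\qquad\int_0^\infty\phi_v,\qquad\int_0^\infty\phi_v\Psi_v,
\]
respectively. The first two cases give $\Lambda_u(t)$ at once.

For the third we use the change of measure of \citet{Gro}. Let $\Psi_v^T$ be defined like $\Psi_v$, with $s\le T$. For a Brownian motion $W$ started from $x$,
\[
\Psi_v^T(x)=e^{-v^2T^3/6}E\bigl[e^{vTW(T)-v\int_0^TW};\ W>0\text{ on }[0,T]\bigr].
\]
With $\theta=vT(2v)^{-1/3}$, it follows that
\begin{align*}
\int_0^\infty\phi_v\Psi_v^T&=e^{-v^2T^3/6-\lambda v^{2/3}T}\int_0^\infty e^{vTy}\phi_v(y)\,dy\\
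&=\frac{(2v)^{-1/6}}{\Ai'(-\omega_1)}\;e^{-\theta^3/3}\int_{-\omega_1}^\infty e^{\theta y}\Ai(y)\,dy.
\end{align*}
Since $\int_\bbr e^{\theta y}\Ai(y)\,dy=e^{\theta^3/3}$ and $\Ai$ is bounded, the limit as $T\to\infty$ is $(2v)^{-1/6}/\Ai'(-\omega_1)$, as required.

We have shown that $p(u)\sim p_0(u)\exp\{-\sum_jD^{(j)}\}$. Each $D^{(j)}$ is nonnegative, so parts (ii) and (iii) of the proposition give both assertions.
\end{proof}

\section{Stationary processes}\label{sec:stat}

We now drop the Markov property. Let $X$ be a centered continuous stationary Gaussian process with covariance $R(t)=EX(0)X(t)$, and consider its minimum over $[0,b]$. Assume that
\begin{equation}\label{e:stat}
\begin{gathered}
R\text{ is convex on }[0,\infty),\qquad R|_{[0,b]}\in C^4,\\
R''>0\text{ on }[0,b],\qquad R'(0)=-\tfrac12,
\end{gathered}
\end{equation}
with one-sided derivatives at $0$ and $b$. The last condition only fixes the scale of $X$. On $\cH=\bbr\oplus L^2[0,b]$, define
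\[
\cR(c,f)=\Bigl(R(0)c+\int_0^bR'f,\ \ cR'+f-\int_0^bR''(|\cdot-s|)f(s)\,ds\Bigr).
\]
The quadratic form of $\cR$ is the variance of $cX(0)+\int_0^bf\,dX$.

\begin{theorem}\label{t:stat}
Assume \eqref{e:stat}. Then $\nu_*/\sigma_*^2=\alpha(\delta_0+\delta_b)+q(t)\,dt$, where $\alpha>0$ and $q$ is positive and Lipschitz. The Fredholm determinant $\det\cR$ exists and is positive, and as $u\to\infty$,
\[
p(u)\sim\frac{2q(0)}{\alpha^4\sqrt{2\pi\det\cR}}\;u^{-3}
\exp\Bigl\{-\frac{u^2}{2\sigma_*^2}-\lambda u^{2/3}\int_0^bq(t)^{2/3}dt\Bigr\}.
\]
\end{theorem}

\begin{proof}
Being convex and bounded, $R$ is nonincreasing on $[0,\infty)$, and so $R'<0$ on $[0,b)$. P\'olya's representation $R(t)=R(\infty)+\int(s-|t|)_+R''(ds)$ shows that the spectral measure has an absolutely continuous part with a positive density $\rho$. Hence $\nu_*$ is unique, and so symmetric about $b/2$. It has full support, as in Theorem 2.1 of \citet{WCS}: its potential is strictly convex in any gap of the support and strictly decreases beyond the extreme points of the support, while it must be minimal on the support.

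Thus $\mu=\nu_*/\sigma_*^2$ satisfies $\int R(t-s)\,\mu(ds)=1$ on $[0,b]$. Differentiating twice in the sense of distributions, we see that on $(0,b)$ the measure $\mu$ has the positive Lipschitz density $q(t)=\int R''(|t-s|)\,\mu(ds)$. The right derivative at $0$ gives $\alpha=\mu(\{0\})=-2\int_{(0,b]}R'\,d\mu>0$. As in \eqref{e:CM},
\begin{equation}\label{e:CM2}
p(u)=e^{-u^2/(2\sigma_*^2)}E\bigl[e^{-u\int X\,d\mu};\ X>0\text{ on }[0,b]\bigr].
\end{equation}
Let $Y(t)=B(1+t)$, and let $Z(u)$ be the last expectation with $Y$ in place of $X$. Apply Theorem \ref{t:exact} on $[1,1+b]$, with $m$ the translate of $\mu$ and $g=\hat g$. With $\kappa=\lambda\int_0^bq^{2/3}$, it gives
\begin{equation}\label{e:ZY}
Z(u)\sim\frac{2q(0)}{\alpha^4\sqrt{2\pi}}\,u^{-3}e^{-\kappa u^{2/3}}.
\end{equation}

Next we compare the laws of $X$ and $Y$. The map $x\mapsto\dot x=(x(0),x')$ identifies the Cameron--Martin space of $Y$ with $\cH$. The operator $M=\cR-I$ maps $\cH$ boundedly into $\bbr\oplus H^2[0,b]$, so it is of trace class. Furthermore,
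\[
\la(c,f),\cR(c,f)\ra_\cH\ge\int_\bbr\Bigl|c+iy\int_0^be^{iyt}f(t)\,dt\Bigr|^2\rho(y)\,dy,
\]
first for smooth $f$ and then, by Fatou's lemma, for all $f$. So $\cR$ is injective, hence invertible, and $\det\cR>0$. Let $(e_n)$ be an orthonormal eigenbasis of $M$ with eigenvalues $s_n$, and write $\zeta(c,f)=cY(0)+\int f\,dY$. By the Feldman--H\'ajek theorem \citep[Section 6.4]{Bog}, the law of $X$ has the density
\[
(\det\cR)^{-1/2}e^{\Theta},\qquad\Theta=\frac12\sum_n\frac{s_n}{1+s_n}\zeta(e_n)^2,
\]
with respect to that of $Y$. We claim that
\begin{equation}\label{e:Theta}
|\Theta|\le C_1\|Y\|_\infty^2\quad\text{almost surely}.
\end{equation}
Let $x$ be piecewise linear, and write $M\dot x=(c,f)$. Since $R\in C^4$, integration by parts gives $|c|+\|f\|_\infty+\|f'\|_\infty\le C\|x\|_\infty$. A further integration by parts gives $|\la\dot x,M\dot x\ra_\cH|\le C\|x\|_\infty^2$. From $M\cR^{-1}=M-M\cR^{-1}M$ we get
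\[
|\la\dot x,M\cR^{-1}\dot x\ra_\cH|\le C\|x\|_\infty^2.
\]
Take for $x$ the interpolation of $Y$ on the $l$th dyadic partition, so that $\|x\|_\infty\le\|Y\|_\infty$. The inner product becomes $\sum_ns_n(1+s_n)^{-1}\zeta(P_le_n)^2$, where the $P_l$ are orthogonal projections increasing to the identity. Since $\sum|s_n|<\infty$, this converges to $2\Theta$ in $L^1$, and \eqref{e:Theta} follows.

Let $P^u$ be the law of $Y$ weighted by $Z(u)^{-1}e^{-u\int Y\,d\mu}\mathbf 1(Y>0)$. We show that for every $\ell>0$ and all large $u$,
\begin{equation}\label{e:suptail}
P^u\bigl(u^{1/3}\|Y\|_\infty>y\bigr)\le C_\ell\,u^4e^{-\ell y},\qquad y>0.
\end{equation}
Use the scaling of Section \ref{sec:exact}, and cover $[0,L]$ by $O(L)$ subintervals of length $\ell/q_-$. On such a subinterval, a positive path $W$ satisfies
\[
\mathbf 1(\max W>y)\,e^{-\int QW}\le e^{-\ell y}e^{\ell(\max W-\min W)}.
\]
Hence the operator $U$ of this subinterval, restricted to $\{\max W>y\}$, is dominated by $C_\ell e^{-\ell y}$ times the convolution with a fixed finite measure. Its norm is at most $C_\ell e^{-\ell y}$. The operators before and after the subinterval are contractions, and the two boundary weights are at most $e^{-\alpha x/\vep}$, which is bounded in $L^2$. Summing over the subintervals and dividing by \eqref{e:ZY} proves \eqref{e:suptail}.

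By Fernique's theorem we can choose $K$ such that $P(\|X\|_\infty>Ku^{1/3})=o(Z(u))$. The expectation in \eqref{e:CM2} then equals
\[
Z(u)\Bigl((\det\cR)^{-1/2}E^u\bigl[e^\Theta;\ \|Y\|_\infty\le Ku^{1/3}\bigr]+o(1)\Bigr).
\]
On the event displayed, $|\Theta|\le C_1Ku^{1/3}\|Y\|_\infty$. By \eqref{e:suptail} with $\ell=2C_1K$, the part where $\|Y\|_\infty>u^{-1/6}$ contributes $o(1)$. The remaining part has probability tending to one, and on it $\Theta\to0$ uniformly, by \eqref{e:Theta}. So the last expectation tends to $1$, and the theorem follows from \eqref{e:CM2} and \eqref{e:ZY}.
\end{proof}

\section{Examples}\label{sec:ex}

We begin with the processes used by \citet{WCS} to illustrate \eqref{e:WCS}.

\begin{example}
Let $X(t)=t^{-\alpha}B(t)$ with $0<\alpha<1$. Then $S=[a,b]$, $q(t)=\alpha(1-\alpha)t^{\alpha-2}$, $m(\{a\})=(1-\alpha)a^{\alpha-1}$ and $m(\{b\})=\alpha b^{\alpha-1}$. Theorem \ref{t:exact} gives
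\[
p(u)\sim\sqrt{\frac2{\pi a}}\;\frac{(ab)^{1-3\alpha/2}}{\alpha(1-\alpha)}\;u^{-3}
\exp\Bigl\{-\frac{u^2}{2\sigma_*^2}-\kappa u^{2/3}\Bigr\}.
\]
The choice $\alpha=1/2$, $a=1$, $b=e^{2T}$ corresponds to the Ornstein--Uhlenbeck process with covariance $e^{-|t|}$ on $[0,T]$. For this process,
\[
p(u)\sim\frac{8e^{T/2}}{\sqrt{2\pi}}\;u^{-3}
\exp\Bigl\{-\frac{2+T}4u^2-2^{-2/3}\omega_1Tu^{2/3}\Bigr\}.
\]
By Theorem \ref{t:stat}, an equivalent of the same form holds on every interval for the non-Markov process with covariance $(1+|t|)^{-1/2}$.
\end{example}

In the two remaining examples we prescribe $m$ on $[1,2]$ and take $g=\hat g$. Both satisfy the hypothesis of \citet{WCS}. The first shows the effect of a rough density.

\begin{example}
Let $m=\delta_1+\delta_2+q(t)\,dt$ with $q=e^f$, where $f$ is a fixed sample path of a standard fractional Brownian motion of index $\beta\in(0,1/2]$. For almost every path, the measures $h^{-2\beta}(f(t)-f(t-h))^2dt$ on $[1,2]$ converge weakly to $dt$ as $h\downarrow0$. Indeed, the mass of an interval has the right mean and variance $O(h)$. This gives convergence along $h=n^{-2}$, and H\"older continuity of $f$ covers the intermediate values of $h$.

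For such a path, substitute $t-s=u^{-2/3}r$ in $\cE(u)$. Dominated convergence and \eqref{e:cov} give $\cE(u)\sim c_\beta u^{(2-4\beta)/3}$, where
\[
c_\beta=\frac{\Gamma(1+2\beta)}2\sum_{n\ge2}\gamma_n^{-5-2\beta}\int_1^2q(t)^{(2-4\beta)/3}dt.
\]
If $\beta<1/2$, Theorem \ref{t:exact} shows that the remainder \eqref{e:rem} satisfies $\varrho(u)\sim c_\beta u^{(2-4\beta)/3}$. Every exponent in $(0,2/3)$ therefore occurs. If $\beta=1/2$, then
\[
\frac{p(u)}{p_0(u)}\to\exp\Bigl\{-\frac12\sum_{n\ge2}\gamma_n^{-6}\Bigr\}<1,
\]
so the roughness of $q$ changes only the constant.
\end{example}

The last example has a singular component, and so it calls for Theorem \ref{t:third}.

\begin{example}
Let $m$ be the sum of Lebesgue measure and the Cantor measure $\mu_F$ on the middle-thirds set $F\subset[1,2]$, and let $d=\log2/\log3$. We show that
\[
\varrho(u)\asymp u^{2d/(2d+1)}.
\]
Choose $r=3^{-n}$ with $ur^{d+1/2}\asymp1$. It suffices to prove that $\Delta(u)\asymp r^{-d}=2^n$.

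Consider one of the $2^n$ intervals of length $r$ in the construction of $F$. If $\int h'^2\le1$ there, then either $h\le2\sqrt r$ or $h\ge\sqrt r$ on the whole interval. In all cases the interval contributes at least a positive constant to
\[
\tfrac12\int h'^2+c_0\int h^{-2}+u\int h\,d\mu_F.
\]
Its share of $\kappa u^{2/3}$ is $\lambda u^{2/3}r=o(1)$. Using \eqref{e:young} outside these intervals, we get $\Delta(u)\ge c\,2^n$.

For the opposite bound, take $h(t)=\min\{\bar x_u,(r+\operatorname{dist}(t,F))^{1/2}\}$. Where $h=\bar x_u$, equality holds in \eqref{e:young} with $v=u$. Elsewhere $h'^2$ and $uh$ are at most $Ch^{-2}$. Consequently
\[
\Delta(u)\le C\int_1^2\frac{dt}{r+\operatorname{dist}(t,F)}+u\sqrt r+C\log u\le C\,2^n.
\]
\end{example}

\end{document}
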